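# The Approximability of Interpretable Matrix Completion: A Rounding Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpretable matrix completion fits a partially known matrix with $k$ features selected from $p$ given ones. We ask how much accuracy is lost if the selection must be made in polynomial time. The answer involves two numbers: the diversity $\lambda$ of the users' coefficients, and the distortion $\chi$ caused by the missing entries. It does not involve the conditioning of the features. We give a deterministic polynomial-time algorithm, RoundComplete, that selects $k$ features and comes within a factor $10\chi k/\lambda$ of every solution of diversity $\lambda$. With $r\ge1$ additional features, the factor is $\chi(1+4k/(\lambda r))$. We prove that the factor $(\chi/\lambda)(k/(r+1))^{1-\epsilon}$ is NP-hard to achieve, so the dependence on all four parameters is essentially optimal. The same rounding turns the output of any rank-$k$ completion method into an interpretable one.

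**Key words:** Matrix Completion, Feature Selection, Approximation Algorithms, Hardness of Approximation

## 1. Introduction

Low-rank matrix completion predicts the unknown entries of a matrix $A\in\mathbb R^{n\times m}$, whose rows we call users and whose columns we call products, from a set $\Omega$ of known entries. In the classical problem, the prediction may be any matrix of rank $k$. In the inductive problem, its rows must also be combinations of the columns $b^1,\dots,b^p$ of a known feature matrix $B\in\mathbb R^{m\times p}$.

Bertsimas and Li (2018) proposed to use only $k$ of these columns, so that each factor of the model is a named feature. They called this *interpretable matrix completion*. Up to normalization, their problem is

$$
\min_{U\in\mathcal U_k}\ F(U)=\sum_{(i,j)\in\Omega}\big((UB^T)_{ij}-A_{ij}\big)^2+\frac1\gamma\|U\|^2, \tag{1}
$$

where $\gamma>0$ and $\mathcal U_k$ is the set of $n\times p$ matrices with at most $k$ nonzero columns. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

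Bertsimas and Li solve (1) by cutting planes. They regard it as much harder than the classical and inductive problems, because there are $\binom pk$ selections. For one user this is certainly so. Problem (1) is then sparse regression, where it is NP-hard even to decide whether an exact fit exists.

However, a matrix with one row does not have rank $k$. The interpretable model is intended for matrices whose rank *equals* the number of selected features. A rank-$k$ completion then shows approximately which subspace those features should span. This suggests the following question.

> Once a matrix has been completed with rank $k$, how much accuracy must a polynomial-time algorithm give up to make the completion interpretable?

We answer it for arbitrary features, including nearly collinear ones. The *diversity* $\lambda(U)\in[0,1]$ is the smallest eigenvalue of the Gram matrix of the nonzero columns of $U$, after they are scaled to unit length. The *distortion* $\chi\ge1$ measures how much the users' regularized Gram matrices differ, and it equals $1$ when no entry is missing. Our contributions are the following.

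1. We round any rank-$k$ completion to one that uses $k$ selected features. If the true matrix is interpretable with diversity $\lambda$, the squared error grows by a factor of at most $9k/\lambda$.
2. We give a polynomial-time algorithm for (1) whose output $\hat U\in\mathcal U_k$ satisfies $F(\hat U)\le \frac{10\chi k}{\lambda(U)}F(U)$ for every $U\in\mathcal U_k$. With $r<k$ additional features, this factor is divided by $r+1$.
3. We show that, unless P $=$ NP, the factor cannot be lowered to $(\chi/\lambda)(k/(r+1))^{1-\epsilon}$ for any fixed $\epsilon>0$.

Section 2 develops the rounding. Section 3 presents RoundComplete, its guarantee and the matching hardness result. Section 4 concludes, and the appendices contain the remaining proofs. The paper is theoretical and reports no experiments.

### Literature

The guarantees of Bertsimas and Li (2018, 2021) for stochastic cutting planes concern the solution found at termination. They do not give a polynomial running time.

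Sparse regression is NP-hard (Natarajan 1995) and hard to approximate (Foster et al. 2015). The usual positive results depend on the conditioning of the *features* (Das and Kempe 2011, Axiotis and Sviridenko 2021). Lin et al. (2026) show that this dependence is necessary, assuming a form of the Small-Set Expansion Hypothesis.

When no entry is missing, the unregularized form of (1) is generalized column subset selection. Altschuler et al. (2016) prove that $16k/(\epsilon\sigma)$ greedily chosen features explain a fraction $1-\epsilon$ of what the best $k$ explain. Here $\sigma$ is the smallest eigenvalue of the normalized Gram matrix of the best features. Our $\lambda$ is the same quantity for the other factor, $U$. Our bounds allow $\sigma$ to be arbitrarily small, control the residual multiplicatively, and hold with no additional features.

The benefit of full rank is well known in joint sparse recovery. For noiseless data of full rank, the MUSIC method finds the features by testing which of them lie in the row space (Feng and Bresler 1996, Davies and Eldar 2012). The guarantees under noise that we know of require restricted isometry conditions or random features (Lee et al. 2012, Kim et al. 2012). The closest precursor of our relaxation is due to Zheng et al. (2012), who weight an $\ell_{2,1}$ penalty according to each feature's distance from the estimated subspace. We add a rounding step that makes such weights yield a guarantee for every $B$. Diversity conditions are also common in multi-task learning (Tripuraneni et al. 2021).

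The rounding uses volume sampling (Deshpande et al. 2006), its derandomization (Deshpande and Rademacher 2010), and the kind of symmetric polynomial estimate introduced by Guruswami and Sinop (2012). Those papers approximate a matrix by its *own* columns. Estimates close to our Lemma 1 appear in Belhadji et al. (2020) and Dereziński and Yang (2024), and we claim no novelty for that lemma. Nikolov et al. (2019) round a convex relaxation by volume sampling in experimental design.

Hardness results for related selection problems include Shitov (2017), Ipsen and Saibaba (2025), and Bansal and Xu (2026). We know of no earlier approximation ratio, or hardness result, for (1) in terms of the users' diversity with no condition on the features.

## 2. Rounding a Low-Rank Matrix to Selected Features

This section treats a fully known matrix $Y\in\mathbb R^{n\times m}$ and a feature matrix $D$ with columns $d^1,\dots,d^p$. We are also given a subspace $V\subseteq\mathbb R^m$ of dimension at most $k$, which plays the role of the latent factors.

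Let $P_S$ be the orthogonal projection onto the span of $\{d^j:j\in S\}$, and let $P_V$ be the projection onto $V$. We write $P^\perp=I-P$. For a number $r\ge0$ of additional features, we set

$$
r_+=\max\{r,1\},\qquad \kappa_r=\begin{cases}2,&r=0,\\ 1,&r\ge1,\end{cases}\qquad \Gamma_r(x)=\kappa_r\Big(1+\frac{x}{r_+}\Big).
$$

### 2.1. A Convex Relaxation with Priced Features

Eliminating the user coefficients, as Bertsimas and Li (2018) do, gives a convex function of the weights $w\in\mathbb R^p_{\ge0}$:

$$
c(w)=\operatorname{tr}\Big[Y\Big(I+\sum_{j}w_jd^j(d^j)^T\Big)^{-1}Y^T\Big]=\min_{Z\in\mathbb R^{n\times p}}\ \|Y-ZD^T\|^2+\sum_j\frac{\|z^j\|^2}{w_j}. \tag{2}
$$

Here $z^j$ is the $j$th column of $Z$. When $w_j=0$, we require $z^j=0$ and omit its term. The second equality is the closed form of ridge regression.

The usual relaxation takes $w=\gamma s$ with $s\in[0,1]^p$ and $\sum_js_j=k$. It says little when $\gamma$ is large, because $s_j=k/p$ then uses every feature almost for free. We keep the function $c$ and change the constraint. Let

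$$\omega_j=\|P_V^\perp d^j\|$$

be the distance of feature $j$ from $V$. We charge the price $\omega_j^2$ per unit of $w_j$ and allow a budget of $r_+$. The budget does not depend on $k$, since directions inside $V$ are free.

---

**Algorithm 1** PriceRound$(Y,D,V,k,r)$

1. Let $S_0$ be a maximal linearly independent set of features lying in $V$. Replace $Y,D,V,k$ by $YP_{S_0}^\perp$, $P_{S_0}^\perp D$, $P_{S_0}^\perp V$, $k-|S_0|$. Delete the features that are now zero.
2. Let $w$ minimize $c(w)$ subject to $w\ge0$ and $\sum_j\omega_j^2w_j\le r_+$.
3. Round $w$ to a set $S_1$ by the procedure of Lemma 1.
4. Return $S=S_0\cup S_1$.

---

The next lemma shows that the budget is small enough for rounding to lose nothing when $r\ge1$, and a factor of $2$ when $r=0$. Appendix A gives the proof.

**Lemma 1.** *Suppose that $w\ge0$ and $\sum_j\omega_j^2w_j\le r_+$. A set $S$ with $|S|\le k+r$ and $\|YP_S^\perp\|^2\le\kappa_r\,c(w)$ can be found deterministically in polynomial time.*

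**Theorem 1.** *PriceRound returns a set $S$ of at most $k+r$ features such that, for every $Z\in\mathbb R^{n\times p}$,*

$$
\|YP_S^\perp\|^2\le\kappa_r\Big[\|Y-ZD^T\|^2+\frac1{r_+}\Big(\sum_j\omega_j\|z^j\|\Big)^2\Big].
$$

*Proof.* The span of $S_0$ is contained in $V$. Step 1 therefore leaves each $\omega_j$ unchanged and lowers $\dim V$ by $|S_0|$. It does not increase $\|Y-ZD^T\|$, and it deletes exactly the features with $\omega_j=0$. Moreover, the residual of $S_1$ in the new instance equals the residual of $S_0\cup S_1$ in the old one. We may thus assume that every $\omega_j$ is positive.

Let $L=\sum_j\omega_j\|z^j\|$. If $L=0$, take $w'=0$. Otherwise, take

$$w'_j=\frac{r_+\|z^j\|}{\omega_jL}.$$

Then $\sum_j\omega_j^2w'_j=r_+$ and $\sum_j\|z^j\|^2/w'_j=L^2/r_+$. In both cases $w'$ is feasible in Step 2, and (2) gives

$$c(w)\le c(w')\le\|Y-ZD^T\|^2+L^2/r_+.$$

Lemma 1 completes the proof. $\square$

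### 2.2. User Diversity

To apply Theorem 1, we need to know that good features are individually close to $V$. This can fail for a single user, because the components of the features outside $V$ may cancel in that user's combination. Diverse users cannot all have the same cancellation.

**Definition 1.** The **diversity** $\lambda(U)$ is the largest $\lambda\in[0,1]$ such that

$$U^TU\succeq\lambda\operatorname{Diag}(\|u^1\|^2,\dots,\|u^p\|^2).$$

Diversity does not depend on the units of the features. It is positive exactly when the nonzero columns of $U$ are linearly independent, which holds whenever $U\in\mathcal U_k$ and $UB^T$ has rank $k$.

For example, the synthetic data of Bertsimas and Li (2018) have independent coefficients that are uniform on $[0,1]$. Their second moment matrix is $\frac1{12}I+\frac14\mathbf 1\mathbf 1^T$, so $\lambda(U)\to1/4$ as $n\to\infty$, for every $k\ge2$.

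**Lemma 2.** *If $U\in\mathcal U_k$ has diversity $\lambda>0$, then*

$$\Big(\sum_j\omega_j\|u^j\|\Big)^2\le\frac k\lambda\,\|UD^TP_V^\perp\|^2.$$

*Proof.* We have

$$\|UD^TP_V^\perp\|^2=\operatorname{tr}(P_V^\perp D\,U^TU\,D^TP_V^\perp)\ge\lambda\sum_j\omega_j^2\|u^j\|^2.$$

The sum has at most $k$ nonzero terms, so the claim follows from the Cauchy–Schwarz inequality. $\square$

Diversity alone does not make forward selection work with $k$ features. Let the two rows of $Y$ be $d^1=(4,2,0)$ and $d^2=(4,-2,0)$, and let $d^3=(4,0,1)$. For $k=2$ there is an exact fit of diversity $1$. Forward selection starts with $d^3$ and ends with a positive residual.

### 2.3. Converting an Arbitrary Completion

The first consequence is that any completion method can be made interpretable afterwards. The conversion uses neither $\Omega$ nor the value of $\lambda$.

**Theorem 2.** *Let $\hat X$ be any $n\times m$ matrix of rank at most $k$, with row space $V$. Let $S$ be the output of PriceRound$(\hat X,B,V,k,r)$, and let $\tilde X=\hat XP_S$. For every $X^*=UB^T$ with $U\in\mathcal U_k$ of diversity $\lambda>0$,*

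$$\|\tilde X-X^*\|\le\Big(1+\sqrt{\Gamma_r(k/\lambda)}\Big)\|\hat X-X^*\|.$$

*In particular, for $r=0$ we have $\|\tilde X-X^*\|^2\le(9k/\lambda)\|\hat X-X^*\|^2$.*

*Proof.* Let $\delta=\|\hat X-X^*\|$. Since $\hat XP_V^\perp=0$, we have $\|X^*P_V^\perp\|\le\delta$. Theorem 1 with $Z=U$, together with Lemma 2, gives $\|\hat X-\tilde X\|^2\le\Gamma_r(k/\lambda)\delta^2$. The triangle inequality proves the first claim. The second follows from $\Gamma_0(k/\lambda)\le4k/\lambda$ and $k/\lambda\ge1$. $\square$

Thus a Frobenius error bound for a classical or inductive rank-$k$ estimator, under any model of sampling and noise, carries over to interpretable completion with this loss. Exact recovery stays exact. The number of features does not enter the bound, and it may exceed $m$.

## 3. RoundComplete: An Essentially Optimal Approximation Algorithm

We now return to the objective (1), with no statistical model for $A$.

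### 3.1. Introduction of RoundComplete

Let $W_i$ be the diagonal $0$–$1$ matrix that marks the known entries of row $i$. Let $a_i$ be that row, written as a column vector with its unknown entries set to zero. Define

$$M_i=B^TW_iB+\frac1\gamma I,\qquad \bar u_i=M_i^{-1}B^Ta_i.$$

The matrix $\bar U$ with rows $\bar u_i^T$ minimizes $F$ when all $p$ features are allowed. For a matrix $U$ with rows $u_i^T$, completing the square gives

$$F(U)-F(\bar U)=\sum_{i=1}^n(u_i-\bar u_i)^TM_i(u_i-\bar u_i). \tag{3}$$

So the effect of the missing entries is that each user measures error in a different norm.

**Definition 2.** The **distortion** $\chi$ of an instance is the smallest number for which there is a matrix $M$ with $M\preceq M_i\preceq\chi M$ for all $i$.

Both $\chi$ and $M$ are obtained from a semidefinite program: maximize $t$ subject to $tM_i\preceq M\preceq M_i$ for all $i$, and set $\chi=1/t$. The distortion compares the matrices $M_i$ with one another. It can equal $1$ when all of them are nearly singular.

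---

**Algorithm 2** RoundComplete$(A,B,\Omega,\gamma,k,r)$

1. Compute $\bar U$ and $M$. Factor $M=D^TD$ and set $Y=\bar UD^T$.
2. Let $V$ be the span of the top $k$ right singular vectors of $Y$.
3. Let $S$ be the output of PriceRound$(Y,D,V,k,r)$.
4. Return the minimizer $\hat U$ of $F$ among matrices whose columns outside $S$ are zero.

---

When $\chi=1$, Steps 1 and 2 solve the inductive problem of minimizing $F(U)$ subject to $\operatorname{rank}U\le k$. Step 3 then rounds the inductive solution.

### 3.2. Main Theoretical Results

We first state the guarantee. It bounds the excess over the fit with all features, which is stronger than bounding the objective.

**Theorem 3.** *On any instance of (1) with distortion $\chi$, RoundComplete returns $\hat U\in\mathcal U_{k+r}$ such that, for every $U\in\mathcal U_k$ of diversity $\lambda>0$,*

$$F(\hat U)-F(\bar U)\le\chi\,\Gamma_r(4k/\lambda)\,\big(F(U)-F(\bar U)\big).$$

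*Consequently,*

$$
F(\hat U)\le\frac{10\chi k}{\lambda(r+1)}\,F(U)\quad(0\le r<k),\qquad F(\hat U)\le\chi\Big(1+\frac{4k}{\lambda r}\Big)F(U)\quad(r\ge1).
$$

Appendix B gives the proof. Taking $U$ to be optimal yields an approximation ratio for (1) in terms of the diversity of the optimum. When no entry is missing, $k+\lceil4k/(\lambda\epsilon)\rceil$ features come within a factor $1+\epsilon$ of the best $k$.

If a few columns of $U$ spoil its diversity, only those columns need to be enumerated. This follows the way Lee et al. (2012) and Kim et al. (2012) handle rank deficiency by first fixing part of the support.

**Proposition 1.** *Let $0\le d<k$. With $\binom pd$ calls to PriceRound, one obtains the guarantees of Theorem 3 with $\lambda(U)$ replaced by the largest diversity attainable by setting at most $d$ columns of $U$ to zero.*

This is also proved in Appendix B. We next show that the factors $\chi$, $1/\lambda$ and $k/(r+1)$ are all necessary, and that they are necessary simultaneously.

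**Theorem 4.** *Fix $\epsilon\in(0,1)$. Suppose we are given a 3SAT formula, integers $r\ge0$ and $\chi_0\ge1$ in unary, and rationals $\lambda_0\in(0,1-\epsilon]$ and $\gamma>0$ in binary. In polynomial time we can construct a number $\Theta>0$ and a rational instance of (1), with distortion at most $\chi_0$, that have the following properties.*

*(a) If the formula is satisfiable, some $U\in\mathcal U_k$ has $\lambda(U)\ge\lambda_0$ and $F(U)\le\Theta$.*

*(b) Otherwise, every $U\in\mathcal U_{k+r}$ satisfies*

$$\sum_{(i,j)\in\Omega}\big((UB^T)_{ij}-A_{ij}\big)^2>\frac{\chi_0}{\lambda_0}\Big(\frac k{r+1}\Big)^{1-\epsilon}\Theta.$$

*The ratio $k/(r+1)$ depends only on $\epsilon$ and the size of the formula. When $\chi_0=1$, the matrix $A$ is fully known and has rank $k$.*

Appendix C gives the proof. We note three consequences.

1. Unless P $=$ NP, no polynomial-time algorithm has the guarantee of Theorem 3 with the factor $(\chi/\lambda)(k/(r+1))^{1-\epsilon}$. This holds for diversities from $1-\epsilon$ down to exponentially small values, and for $r$ from $0$ up to $k^{1-\epsilon}$.
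2. Theorem 2 is also essentially optimal. Take $\chi_0=1$ and $\hat X=A$. A conversion that multiplies the squared error by at most $C\ge1$ would give $\|\tilde X-A\|^2\le4C\Theta$ in case (a). Hence $C=\frac1{4\lambda}(k/(r+1))^{1-\epsilon}$ is NP-hard to achieve.
3. Under the Exponential Time Hypothesis, the gap for $r=0$ is only polylogarithmic. The factor $\chi k/(\lambda\log^{11}k)$ cannot be achieved in polynomial time, as we show at the end of Appendix C.

### 3.3. Sampling Rate and Computational Complexity

Random sampling makes the distortion a constant. Let $\zeta$ be the largest diagonal entry of the projection onto the column space of $B$. This number depends only on the span of the features and not on their correlations.

**Proposition 2.** *Suppose that each entry is known independently with probability $\alpha\ge12\zeta\ln(2np/\delta)$. With probability at least $1-\delta$, the matrix $M=\frac\alpha2B^TB+\frac1\gamma I$ satisfies $M\preceq M_i\preceq3M$ for all $i$. In particular, $\chi\le3$.*

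Appendix D gives the proof. If $\zeta=O(p/m)$, then $O(p\log(np))$ known entries per user suffice. With fewer entries, Theorem 2 still applies.

With this explicit $M$, Steps 1 and 4 of RoundComplete take $O(|\Omega|p^2+mp^2+np^3)$ operations. Steps 2 and 3 use $Y$ only through the $p\times p$ matrix $Y^TY$, so their cost is polynomial in $p$ alone.

We have treated singular value decompositions and convex programs as solved exactly. The proofs use only the feasibility and the objective values of these solutions. Solving each to relative accuracy $\epsilon$ therefore multiplies the bounds by $1+O(\epsilon)$.

## 4. Conclusions

Interpretable matrix completion can be approximated by completing the matrix first and rounding afterwards. The resulting factor is $O(\chi k/\lambda)$ for arbitrary features, and it is optimal up to $k^\epsilon$ unless P $=$ NP.

Three cases remain open. Theorem 4 does not cover diversity exactly $1$, and it does not cover $r$ of order $k$ or larger. It also concerns guarantees against every diverse solution, as in Theorem 3. We have not shown hardness under the stronger promise that the exact optimum is diverse.

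## Appendix A: Proof of Lemma 1

Let $\tilde D=D\operatorname{Diag}(w)^{1/2}$ and $K=\tilde D\tilde D^T$, so that $c(w)=\operatorname{tr}[Y(I+K)^{-1}Y^T]$. Let $\ell=k+r$. If $\operatorname{rank}K\le\ell$, choose at most $\ell$ features that span the range of $K$. Then $P_S^\perp\preceq(I+K)^{-1}$, and we are done.

Otherwise, draw a set $S$ of size $\ell$ with probability proportional to $\det(\tilde D_S^T\tilde D_S)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$, with orthonormal eigenvectors $g_i$. Write $e_j$ for the $j$th elementary symmetric polynomial, applied to a matrix through its eigenvalues. Write $\mu_{-i}$ for $\mu$ without its $i$th entry.

**The expected projection.** The sum of the principal $j\times j$ minors of a symmetric matrix is $e_j$ of that matrix. The normalizing constant of our distribution is therefore $e_\ell(\mu)$. For any vector $x$, the Gram determinant of $[\tilde D_S,x]$ equals $\det(\tilde D_S^T\tilde D_S)\|P_S^\perp x\|^2$. Hence

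$$
\sum_{|S|=\ell}\det(\tilde D_S^T\tilde D_S)\|P_S^\perp x\|^2=e_{\ell+1}(K+xx^T)-e_{\ell+1}(K)=\sum_i\langle x,g_i\rangle^2e_\ell(\mu_{-i}).
$$

The last equality compares the coefficients of $t^{\ell+1}$ in

$$\det(I+tK+txx^T)-\det(I+tK)=t\sum_i\langle x,g_i\rangle^2\prod_{i'\ne i}(1+t\mu_{i'}).$$

It follows that

$$\mathbb E\,P_S^\perp=\sum_i\frac{e_\ell(\mu_{-i})}{e_\ell(\mu)}\,g_ig_i^T. \tag{A1}$$

**Using the budget.** Since $\dim V\le k$,

$$\sum_{i>k}\mu_i\le\operatorname{tr}(KP_V^\perp)=\sum_j\omega_j^2w_j\le r_+.$$

For $j\ge k$, every set of $j+1$ indices contains at least $j+1-k$ indices greater than $k$. Expanding the product $\big(\sum_{i>k}\mu_i\big)e_j(\mu)$ therefore gives

$$(j+1-k)\,e_{j+1}(\mu)\le r_+\,e_j(\mu). \tag{A2}$$

The same argument, with $\mu_i$ set to zero, proves (A2) for $\mu_{-i}$.

If $r\ge1$, then (A2) with $j=\ell-1$ gives $e_\ell(\mu_{-i})\le e_{\ell-1}(\mu_{-i})$. Thus

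$$e_\ell(\mu)=e_\ell(\mu_{-i})+\mu_ie_{\ell-1}(\mu_{-i})\ge(1+\mu_i)\,e_\ell(\mu_{-i}).$$

If $r=0$, then (A2) with $j=k$ gives $\mu_ie_k(\mu_{-i})\le e_{k+1}(\mu)\le e_k(\mu)$. Adding $e_k(\mu_{-i})\le e_k(\mu)$, we obtain

$$(1+\mu_i)\,e_k(\mu_{-i})\le2e_k(\mu).$$

In both cases, (A1) yields $\mathbb E\,P_S^\perp\preceq\kappa_r(I+K)^{-1}$. Therefore $\mathbb E\|YP_S^\perp\|^2\le\kappa_r\,c(w)$.

**Derandomization.** There is nothing to choose if $\ell=0$. For $\ell\ge1$, the expectation is a convex combination of the conditional expectations given $j\in S$, with weights $\mathbb P(j\in S)/\ell$.

Given $j\in S$, the set $S\setminus\{j\}$ has a distribution of the same form, with size $\ell-1$ and with all features projected orthogonally to $d^j$. After projecting the rows of $Y$ in the same way, we can compute each conditional expectation by (A1). We choose the index with the smallest value and repeat. After $\ell$ steps we have a set whose residual is at most the original expectation. $\square$

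## Appendix B: Proofs of Theorem 3 and Proposition 1

By (3) and Definition 2, every $Z\in\mathbb R^{n\times p}$ satisfies

$$\|Y-ZD^T\|^2\le F(Z)-F(\bar U)\le\chi\|Y-ZD^T\|^2. \tag{A3}$$

*Proof of Theorem 3.* Let $\delta=\|Y-UD^T\|$. The matrix $UD^T$ has rank at most $k$, and $YP_V$ is a best approximation of $Y$ of that rank. Hence $\|YP_V^\perp\|\le\delta$, and so $\|UD^TP_V^\perp\|\le2\delta$. Theorem 1 and Lemma 2 give

$$\|YP_S^\perp\|^2\le\Gamma_r(4k/\lambda)\,\delta^2. \tag{A4}$$

Write $YP_S=U'D^T$, where the columns of $U'$ outside $S$ are zero. Then $F(\hat U)\le F(U')$. Apply the upper bound in (A3) to $U'$ and the lower bound to $U$. This gives

$$F(\hat U)-F(\bar U)\le\chi\,\Gamma_r(4k/\lambda)\,\delta^2\le\chi\,\Gamma_r(4k/\lambda)\big(F(U)-F(\bar U)\big).$$

Since $F(\bar U)\ge0$ and the factor is at least $1$, we also have $F(\hat U)\le\chi\Gamma_r(4k/\lambda)F(U)$. Finally, for $r<k$,

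$$\Gamma_r(4k/\lambda)\le2+\frac{8k}{\lambda(r+1)}\le\frac{10k}{\lambda(r+1)}.\qquad\square$$

*Proof of Proposition 1.* For each set $H$ of $d$ features, run Steps 2 and 3 on $YP_H^\perp$ and $P_H^\perp D$, with $k-d$ in place of $k$. Add $H$ to the resulting set $S$ and run Step 4. Return the best solution found.

Setting a column to zero never lowers diversity. Given $U\in\mathcal U_k$, we can therefore choose a set $H$ of size $d$ such that zeroing its columns leaves a matrix $U_{-H}\in\mathcal U_{k-d}$ with the largest attainable diversity $\lambda$. For this $H$,

$$\|YP_H^\perp-U_{-H}D^TP_H^\perp\|=\|(Y-UD^T)P_H^\perp\|\le\delta.$$

Applying (A4) to the projected instance gives $\|YP_{H\cup S}^\perp\|^2\le\Gamma_r(4k/\lambda)\delta^2$. The rest of the proof is unchanged. $\square$

## Appendix C: Proof of Theorem 4

We encode the formula in a list of linear equations, each of which becomes a feature. A satisfying assignment selects a nearly orthonormal subsystem. If there is no such assignment, every nonsingular subsystem has a solution on which some users incur a large error.

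Let the formula have $h_1$ variables and $h_2$ clauses, and let $h=h_1+h_2$. By adding unused variables, we may assume that $(1+1/h)^5\le\min\{4,1/(1-\epsilon)\}$. Choose a rational $\tau>0$, of polynomial bit length, with

$$\lambda_0(1+1/h)^4\le\tau^2\le\lambda_0(1+1/h)^5.$$

Then $\tau^2\le\min\{1,4\lambda_0\}$. Set

$$N=(2048h^{10})^{\lceil1/\epsilon\rceil},\qquad k_0=hN,\qquad\eta=\frac1{h^2},\qquad\theta=\frac{\eta^2}4,\qquad\xi=\frac\tau{\chi_0N}.$$

Up to and including (A6), the only property of $N$ that we use is $N\ge2h$.

### C.1. The Equations

The unknown vector $\beta\in\mathbb R^{k_0}$ has a block of $N$ coordinates for each variable $v$ and for each clause $c$. Let $z_v$ and $z_c$ be the block averages, which are linear forms in $\beta$. We write a literal as $(v,\sigma)$, meaning that it is true when $v$ takes the value $\sigma\in\{-1,1\}$.

Each coordinate *owns* several equations:

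- Coordinate $t$ of variable $v$ owns $\beta_{vt}=1$ and $\beta_{vt}=-1$.
- Coordinate $t$ of clause $c$ owns $\beta_{ct}+\eta\sigma z_v=\eta$, for each literal $(v,\sigma)$ of $c$.

A *basis* is a set of $k_0$ equations whose left-hand sides are linearly independent. We write it as $Q\beta=y$.

Let $\Pi$ be the orthogonal projection that replaces each coordinate by its block average. Define $T_1=I-\Pi$ and $T_2=\tau\Pi$. Let $T_3$ have one row per clause, with $(T_3\beta)_c=\eta Nz_c$. Stack these three matrices to form $T$. Since $\tau\le1$,

$$\tau^2I\preceq T_1^TT_1+T_2^TT_2\preceq I. \tag{A5}$$

**Lemma 3.** *If the formula is satisfiable, there is a basis whose solution satisfies $T_1\beta=0$, $T_3\beta=0$ and $\|T_2\beta\|^2\le\tau^2hN$. For this basis, the columns of $TQ^{-1}$ have length at most $2$, and $\lambda(TQ^{-1})\ge\lambda_0$.*

*Proof.* Fix a satisfying assignment and a true literal $(v(c),\sigma_c)$ in each clause. For each coordinate, take the equation that it owns for this value or literal. The solution equals the assignment on the variable blocks and is zero on the clause blocks. This gives the three claims about $\beta$.

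We have $Q=I+\eta E$, where $(E\beta)_{ct}=\sigma_cz_{v(c)}$ and $(E\beta)_{vt}=0$. Then $E^2=0$, so $Q^{-1}=I-\eta E$. For every $\beta$,

$$\|E\beta\|^2=N\sum_cz_{v(c)}^2\le h_2\|\beta\|^2.$$

Thus $Q$ and $Q^{-1}$ have operator norm at most $1+\eta\sqrt{h_2}$.

Let $x$ be a column of $Q^{-1}$. If its index is in a clause block, then $x$ is a coordinate vector and $\|T_3x\|=\eta$. If its index is in a variable block, each entry of $T_3x$ is $0$ or $\pm\eta^2$, so $\|T_3x\|\le\eta^2\sqrt{h_2}\le\eta$. By (A5),

$$\|Tx\|\le\|x\|+\|T_3x\|\le1+\eta(\sqrt{h_2}+1)\le1+1/h.$$

By (A5) again,

$$(TQ^{-1})^T(TQ^{-1})\succeq\tau^2Q^{-T}Q^{-1}\succeq\tau^2(1+1/h)^{-2}I.$$

Therefore $\lambda(TQ^{-1})\ge\tau^2(1+1/h)^{-4}\ge\lambda_0$. $\square$

**Lemma 4.** *If the formula is unsatisfiable, the solution of every basis satisfies $\|T_1\beta\|^2+\|T_3\beta\|^2>\theta^2N^2$.*

*Proof.* Call a coordinate *idle* if it owns no equation of the basis. We first show that at most $h$ coordinates are idle.

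Whenever a coordinate owns $a\ge2$ equations of the basis, subtract one of their left-hand sides from the other $a-1$. The resulting forms, collected over all coordinates, are linearly independent. They lie in the span of the $h_1$ forms $z_v$, so there are at most $h_1$ of them. Since the basis has as many equations as there are coordinates, their number equals the number of idle coordinates.

Now suppose that $\|T_1\beta\|^2+\|T_3\beta\|^2\le\theta^2N^2$, and fix a clause $c$. Then $|z_c|\le\theta/\eta$, and $|\beta_{ct}-z_c|\le\theta N$ for every $t$. The deviations $\beta_{ct}-z_c$ sum to zero over the block. Their sum over the coordinates that are not idle is therefore at most $h\theta N$. There are at least $N-h\ge N/2$ such coordinates, so one of them satisfies

$$\beta_{ct}\le\frac\theta\eta+2h\theta=\frac\eta4+\frac{h\eta^2}2<\eta.$$

This coordinate owns an equation $\beta_{ct}+\eta\sigma z_v=\eta$ of the basis. Hence $\sigma z_v>0$ for some literal $(v,\sigma)$ of $c$.

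Assign to each variable the sign of $z_v$, choosing arbitrarily if $z_v=0$. This satisfies every clause, which is a contradiction. $\square$

### C.2. One Copy of the Instance

There are $k_0$ *ordinary* products and $\chi_0$ *special* products. Each equation $q^T\beta=y$ gives the feature

$$\Lambda\,(q,\,-\xi y\mathbf 1)\in\mathbb R^{k_0+\chi_0},$$

where the positive integer $\Lambda$ is chosen below. The data matrix is $A=[\,T\ \ 0\,]$.

The users corresponding to rows of $T_2$ are *light*. Their entries are known on the ordinary products and on the first special product only. All other users are *heavy*, and all their entries are known. Since the special products have identical features,

$$M_{\rm light}\preceq M_{\rm heavy}\preceq\chi_0M_{\rm light}.$$

Define

$$\Theta_0=\frac{2\tau^4h}{\chi_0^2N},\qquad G=\frac{\tau^2\theta^2}{2\chi_0}.$$

Choose $\Lambda$, of polynomial bit length, so that $4k_0/(\gamma\Lambda^2)\le\Theta_0/2$.

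**A satisfiable formula.** Select the basis of Lemma 3 and use the coefficients $TQ^{-1}/\Lambda$. The fitted matrix is $[\,T\ \ {-\xi}T\beta\mathbf 1^T\,]$. Only light users have an error, and their total squared error is $\xi^2\|T_2\beta\|^2\le\Theta_0/2$. The regularization term is at most $4k_0/(\gamma\Lambda^2)$. So the objective is at most $\Theta_0$, and the diversity is at least $\lambda_0$.

**An unsatisfiable formula.** We prove two lower bounds on the squared error of a selection of features.

*(i) If the selected left-hand sides span a subspace of codimension $d$, the error is at least $dG$.*

On the ordinary products, every fitted row lies in this subspace. Since $T^TT\succeq\tau^2I$, the error on these products is at least $d\tau^2\ge dG$.

*(ii) If the selection is a basis, the error is at least $G$.*

Let $\beta$ be the solution of the basis. The possible fitted rows are $(x,-\xi\langle x,\beta\rangle\mathbf 1)$ with $x\in\mathbb R^{k_0}$. Consider a user with row $t$ of $T$ who knows $\nu\in\{1,\chi_0\}$ special entries. This user's error is at least

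$$\min_x\ \|t-x\|^2+\nu\xi^2\langle x,\beta\rangle^2=\frac{\nu\xi^2\langle t,\beta\rangle^2}{1+\nu\xi^2\|\beta\|^2}.$$

Summing over users, the error is at least

$$\frac{\chi_0\xi^2\big(\|T_1\beta\|^2+\|T_3\beta\|^2\big)+\xi^2\|T_2\beta\|^2}{1+\chi_0\xi^2\|\beta\|^2}.$$

If $\chi_0\xi^2\|\beta\|^2\le1$, Lemma 4 bounds this below by $\chi_0\xi^2\theta^2N^2/2=G$. Otherwise, the denominator is at most $2\chi_0\xi^2\|\beta\|^2$, while the numerator is at least $\xi^2\tau^2\|\beta\|^2$ by (A5). The ratio is then at least $\tau^2/(2\chi_0)\ge G$.

By (i) and (ii), every selection of at most $k_0$ features has error at least $G$.

### C.3. The Full Instance

Take $R=2(r+1)$ copies, and arrange both $A$ and $B$ block diagonally. All entries of $A$ outside the diagonal blocks are known and equal to zero. Set $k=Rk_0$ and $\Theta=R\Theta_0$, so that $k/(r+1)=2hN$.

Taking $M$ to be the direct sum of $R$ copies of $M_{\rm light}$ shows that the distortion is at most $\chi_0$. If $\chi_0=1$, every entry is known, and $A$ has rank $k$ by (A5).

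If the formula is satisfiable, the block diagonal solution has objective at most $\Theta$ and diversity at least $\lambda_0$. This proves (a).

Suppose that the formula is unsatisfiable, and select at most $k+r$ features. The fitted entries in a diagonal block depend only on the features selected from that copy. Let $R'$ copies receive more than $k_0$ features.

Each of the other $R-R'$ copies has error at least $G$. In addition, these copies together fall short of $k_0$ features each by at least $R'-r$ features. By (i), their total error is at least $(R'-r)G$. The error is therefore at least

$$G\max\{R-R',\,R'-r\}\ge\frac{G(R-r)}2>\frac{GR}4.$$

Finally, using $\theta^2=1/(16h^8)$ and $\tau^2\le4\lambda_0$,

$$
\frac{GR/4}{\Theta}=\frac{\chi_0\theta^2N}{16\tau^2h}\ge\frac{\chi_0N}{1024\lambda_0h^9}=\frac{\chi_0}{\lambda_0}\cdot\frac{k/(r+1)}{2048h^{10}}. \tag{A6}
$$

Since $2048h^{10}\le N^\epsilon\le(k/(r+1))^\epsilon$, this proves (b). For fixed $\epsilon$, all dimensions and bit lengths are polynomial in the input. $\square$

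**The bound under the Exponential Time Hypothesis.** Fix $\chi_0$, $\lambda_0$ and $\gamma$, let $r=0$, and take $N=2^{\lceil h^{0.95}\rceil}$ instead. The instance has size $2^{o(h)}$, and $2048h^{10}\le\log^{11}k$ for large $h$. By (A6), a polynomial-time algorithm with factor $\chi k/(\lambda\log^{11}k)$ would decide 3SAT in time $2^{o(h)}$. This contradicts the hypothesis, by the sparsification lemma of Impagliazzo et al. (2001).

## Appendix D: Proof of Proposition 2

We use the following case of the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). Consider independent positive semidefinite random matrices of order at most $p$, each with operator norm at most $\zeta$, whose sum has expectation $\alpha I$. Then all eigenvalues of the sum lie in $[\alpha/2,3\alpha/2]$, except with probability at most $2p\,e^{-\alpha/(12\zeta)}$.

Let the columns of $O$ be an orthonormal basis of the column space of $B$. Its rows $o_j^T$ satisfy $\|o_j\|^2\le\zeta$. Apply the inequality to

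$$O^TW_iO=\sum_j(W_i)_{jj}\,o_jo_j^T,$$

and take a union bound over $i$. With probability at least $1-\delta$,

$$\frac\alpha2B^TB\preceq B^TW_iB\preceq\frac{3\alpha}2B^TB\qquad\text{for all }i.$$

Adding $I/\gamma$ gives $M\preceq M_i\preceq3M$. $\square$

## References

Altschuler J, Bhaskara A, Fu G, Mirrokni V, Rostamizadeh A, Zadimoghaddam M (2016) Greedy column subset selection: New bounds and distributed algorithms. *International Conference on Machine Learning*.

Axiotis K, Sviridenko M (2021) Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research* 22.

Bansal N, Xu Y (2026) Hardness of A/E-design under partition constraints. arXiv:2608.05468.

Belhadji A, Bardenet R, Chainais P (2020) Kernel interpolation with continuous volume sampling. *International Conference on Machine Learning*.

Bertsimas D, Li ML (2018) Interpretable matrix completion: A discrete optimization approach. arXiv:1812.06647.

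Bertsimas D, Li ML (2021) Stochastic cutting planes for data-driven optimization. arXiv:2103.02506.

Das A, Kempe D (2011) Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *International Conference on Machine Learning*.

Davies ME, Eldar YC (2012) Rank awareness in joint sparse recovery. *IEEE Transactions on Information Theory* 58(2).

Dereziński M, Yang J (2024) Solving dense linear systems faster than via preconditioning. *Symposium on Theory of Computing*.

Deshpande A, Rademacher L (2010) Efficient volume sampling for row/column subset selection. *Symposium on Foundations of Computer Science*.

Deshpande A, Rademacher L, Vempala S, Wang G (2006) Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2.

Feng P, Bresler Y (1996) Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *International Conference on Acoustics, Speech, and Signal Processing*.

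Foster D, Karloff H, Thaler J (2015) Variable selection is hard. *Conference on Learning Theory*.

Guruswami V, Sinop AK (2012) Optimal column-based low-rank matrix reconstruction. *Symposium on Discrete Algorithms*.

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4).

Ipsen ICF, Saibaba AK (2025) Many (most?) column subset selection criteria are NP hard for a few columns. arXiv:2511.02740.

Kim JM, Lee OK, Ye JC (2012) Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing. *IEEE Transactions on Information Theory* 58(1).

Lee K, Bresler Y, Junge M (2012) Subspace methods for joint sparse recovery. *IEEE Transactions on Information Theory* 58(6).

Lin H, Mirrokni V, Woodruff DP (2026) The condition-number barrier in sparse least squares. arXiv:2608.02588.

Natarajan BK (1995) Sparse approximate solutions to linear systems. *SIAM Journal on Computing* 24(2).

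Nikolov A, Singh M, Tantipongpipat UT (2019) Proportional volume sampling and approximation algorithms for A-optimal design. *Symposium on Discrete Algorithms*.

Shitov Y (2017) Column subset selection is NP-complete. arXiv:1701.02764.

Tripuraneni N, Jin C, Jordan MI (2021) Provable meta-learning of linear representations. *International Conference on Machine Learning*.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4).

Zheng C, Li G, Liu Y, Wang X (2012) Subspace weighted $\ell_{2,1}$ minimization for sparse signal recovery. *EURASIP Journal on Advances in Signal Processing* 2012:98.
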